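\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\var}{Var}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\one}{\mathbf{1}}

\title{Doubly Robust Survival Analysis with Time-varying Confounders:
The Price of a Fine Time Grid Is a Squared Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly robust estimators of a survival probability are usually studied
on a fixed time grid, where nuisance errors of order $o(n^{-1/4})$
suffice for efficient inference. Removing time-varying confounding
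requires a grid that gets finer with $n$, and the bias of existing
estimators can then grow polynomially in the number of periods. We
construct an estimator whose bias is at most a constant times
$\epsilon\delta\log^2(2+1/\delta)$ on every grid, where $\epsilon$ and
$\delta$ are the errors of its outcome and censoring regressions. The
bound needs no Markov, smoothness or total variation condition. The
estimator makes two changes to sequential regression: (i) outcomes are
predicted over dyadic intervals of follow-up, and (ii) censoring weights
are recalibrated whenever two intervals are merged. We also prove that
the logarithms cannot be removed. Given a black-box learner of relative
accuracy $\alpha$, which may be called adaptively any number of times,
the minimax risk with $K$ periods and $M$ covariate visits is of order
$n^{-1/2}+\alpha^2(1+\log K+\log^2M)$, with $K$ and $M$ capped at
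$1/\alpha$. With frequent visits, the exact requirement for
$n^{1/2}$-consistency is therefore $\alpha=O(n^{-1/4}/\log n)$.
\end{abstract}

\section{Introduction}

When dropout depends on covariates, a survival probability is commonly
estimated by cutting follow-up into $K$ periods, fitting a censoring
regression and an outcome regression in each, and combining the fits
through the efficient influence function \citep{bang,gruber,luedtke}.
The bias of the result, which \citet{diaz} calls the drift term, is a sum
of products of regression errors. For fixed $K$ it is negligible once
all errors are $o(n^{-1/4})$. This is the usual justification for
data-adaptive regression in survival analysis. A fixed grid, however,
leaves confounding within periods, so $K$ must grow with the sample size,
and the number of products grows with it. \citet{diaz} ends by asking how
to treat time-varying confounders, how to choose the discretization, and
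what happens when it is refined as $n$ increases. In continuous time the
same obstacle appears as an integral of one estimation error against
another. The standard bound on that integral involves a total variation
norm that need not vanish, and its negligibility is often assumed
\citep{ying,westling}.

We determine the cost of a fine grid when all that is known about the
learner is its accuracy. Say that a learner has accuracy $\alpha$ if its
error is at most $\alpha$ times the noise level of the regression it is
given. For covariates updated in every period, and up to constants, the
situation is as follows.
\begin{center}
\begin{tabular}{ll}\hline
Estimator & Worst-case error beyond $n^{-1/2}$\\\hline
Any, using one-period regressions & at least $\min(1,K\alpha^2)$\\
Sequentially doubly robust & at least $K^{1/2}\alpha^2$, for $K\le\alpha^{-2}$\\
Dyadic (this paper) & at most $\alpha^2\log^2\{2+\min(K,1/\alpha)\}$\\
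Any, using any regressions & at least $\alpha^2\log^2\{2+\min(K,1/\alpha)\}$\\\hline
\end{tabular}
\end{center}
The dyadic estimator uses fewer than $4K$ regressions. It is doubly
robust, and it is efficient under a product-rate condition that does not
deteriorate as $K\to\infty$. The grid can thus be taken fine enough for
inference in continuous time.

Our construction builds on the doubly robust pseudo-outcomes of
\citet{luedtke} and \citet{rotnitzky}, and on cross-fitting
\citep{zheng,chernozhukov}. Splitting a triangular sum into dyadic blocks
is the device of the Rademacher--Menshov inequality, and
\citet{kwapien} used a Hilbert matrix to show that one logarithm is
unavoidable for such sums. Our analysis of the weights adapts the
doubling argument of \citet{peligrad}. Halving the horizon to limit error
propagation also appears in reinforcement learning \citep{jurgenson}. The
lower bound hides confounders in a finely partitioned covariate, as in
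\citet{ritov}. To our knowledge the estimator, its bound under
time-varying confounding, and the minimax rate are new.

The closest optimality results are the structure-agnostic lower bounds of
\citet{balakrishnan}, \citet{jin} and \citet{bonvini}. They show that a
product of errors is unimprovable at a single time point, and do not
address the number of periods. \citet{rytgaard} obtain efficient
continuous-time estimators under structural conditions suited to the
highly adaptive lasso. Another line of work seeks valid inference when
one nuisance estimator is inconsistent \citep{benkeser,diaz,lars,gu}.
That goal requires information beyond error bounds \citep{bonvini}, and
we do not pursue it.

Section~\ref{sec:notation} sets out the model, and
Section~\ref{sec:fine} explains why existing estimators fail on fine
grids. Section~\ref{sec:drift} defines our estimator and bounds its
drift. Section~\ref{sec:inference} treats inference,
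Section~\ref{sec:minimax} gives the minimax rate, and
Section~\ref{sec:discuss} discusses limitations. All proofs are in the
Supplementary Material.

\section{Notation}\label{sec:notation}

Follow-up consists of $K=2^J$ periods. We observe $n$ independent copies
of
\[O=(W_1,R_1,L_1,\ldots,W_K,R_K,L_K)\sim P.\]
Here $W_t$ holds the covariates available at the start of period $t$ and
takes values in any standard Borel space, $R_t$ indicates censoring in
that period, and $L_t$ indicates the event. All entries after censoring
or the event are set to zero. Write $\bar R_t=(R_1,\ldots,R_t)$,
$H_t=(W_1,L_1,\ldots,L_{t-1},W_t)$, $H_{K+1}=(H_K,L_K)$ and
$Y=\one\{L_1=\cdots=L_K=0\}$. Define
\[g_t=P(R_t=0\mid H_t,\bar R_{t-1}=0),\qquad
h_t=P(L_t=1\mid H_t,\bar R_t=0).\]
Starting from $Q_{K+1}=Y$, put
\[Q_t=E(Q_{t+1}\mid H_t,\bar R_t=0),\qquad \theta=\theta(P)=E(Q_1).\]
If censoring is at random given the observed history, $\theta$ is the
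probability of surviving follow-up in the absence of censoring
\citep{robins}. Fix $\lambda>0$ and a number of visits $M=2^{J_0}\le K$.

\begin{assumption}[Positivity]\label{a1}
$g_t\ge e^{-\lambda/K}$ for every $t$.
\end{assumption}
\begin{assumption}[Visits]\label{a2}
$W_t$ is constant unless $t-1$ is a multiple of $K/M$, and
$1-h_t\ge e^{-\lambda/K}$ for every $t$.
\end{assumption}

The inequalities say that both hazards are at most $\lambda$ per unit of
follow-up. We take $\lambda$ as known and write $\mathcal M$ for the
model. When $M=K$, our upper bounds use only Assumption~\ref{a1}. The
letters $c$ and $C$ denote positive constants that depend only on
$\lambda$.

It is convenient to realize $O$ on a larger space. First draw a complete
history $H_{K+1}$ from the law of $H_1$ and the laws of $H_{t+1}$ given
$(H_t,\bar R_t=0)$. Given this history, draw independent indicators
$A_t\sim\mathrm{Ber}(g_t)$, and censor at the first $t$ with $A_t=0$.
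From now on $E$ and the $L_2$ norm $\|\cdot\|$ refer to this space. Then
$Q_t=E(Y\mid H_t)$ and $\theta=E(Y)$. If $Z$ depends on the history and
on $A_s,\ldots,A_K$, its regression on $H_s$ among subjects uncensored
before $s$ is $E(Z\mid H_s)$. Restricting a function of $H_s$ to
uncensored subjects changes its norm by a factor between
$e^{-\lambda/2}$ and $1$.

\section{Fixed grids vs fine grids}\label{sec:fine}

The efficient influence function for $\theta$ is $\psi-\theta$, where
\begin{equation}\label{eq:eif}
\psi=Q_1+\sum_{t=1}^K\Big(\prod_{u\le t}\frac{A_u}{g_u}\Big)(Q_{t+1}-Q_t)
\end{equation}
\citep{bang,gruber}. Let $\hat\psi$ be an estimate of $\psi$ from an
independent sample, and let $\Pn$ denote the sample average. Then
\begin{equation}\label{eq:expand}
\Pn\hat\psi-\theta=(\Pn-P)\psi+\beta+O_P\big(n^{-1/2}\|\hat\psi-\psi\|\big),
\qquad\beta=E(\hat\psi)-\theta,
\end{equation}
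with fitted functions held fixed in expectations. The drift $\beta$
decides whether Wald intervals are valid. To compare estimators that run
different regressions, we need a common description of the learner.

\begin{definition}[Black-box learner]\label{def:learner}
A \emph{call} is a bounded function $z(O)$ together with an initial
segment $O_{\le p}$ of $O$. Its target is $\mu=E\{z(O)\mid O_{\le p}\}$.
A \emph{learner of accuracy $\alpha$} is any map from calls to functions
$\hat\mu(O_{\le p})$ such that
\[\|\hat\mu-\mu\|\le\alpha\|z-\mu\|+\eta\sup|z|.\]
The tolerance $\eta$ is any fixed number in $(0,\alpha/K]$. A
\emph{procedure} makes a bounded number of calls, each depending on the
sample and on earlier answers, and returns an estimate $\hat\theta$. Its
\emph{risk} is the supremum of $E|\hat\theta-\theta(P)|$ over
$P\in\mathcal M$ with covariates in $\mathbb R^d$, $d\ge1$, and over
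learners of accuracy $\alpha$ for $P$.
\end{definition}

The definition idealizes the behavior of least squares with $k$ effective
parameters, for which $\alpha\approx(k/n)^{1/2}$. It is a regression
analogue of the variance-sensitive statistical queries of
\citet{feldman}. We use it only for comparisons and optimality; the
results of Sections~\ref{sec:drift} and~\ref{sec:inference} are stated in
terms of realized errors.

Hazard regressions, and the iterated regressions of \citet{bang} and
\citet{gruber}, are \emph{one-period} calls: $z$ depends only on
$O_{\le p+3}$. No targeting step computed from the sample can make up for
this restriction.

\begin{proposition}\label{prop:one}
For $0<\alpha\le1$, every procedure that makes only one-period calls has
risk at least $c\min(1,K\alpha^2)$.
\end{proposition}

The sequentially doubly robust estimator \citep{luedtke,rotnitzky} looks
further ahead. It sets $D_{K+1}=Y$, regresses $D_{t+1}$ on $H_t$ to
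obtain $\hat Q_t$, and puts
$D_t=\hat Q_t+(A_t/\hat g_t)(D_{t+1}-\hat Q_t)$. Summing the differences
$D_t-D_{t+1}$ shows that the drift of $D_1$ is
\[\sum_{t=1}^KE\big[(g_t/\hat g_t-1)\{E(D_{t+1}\mid H_t)-\hat Q_t\}\big].\]
With constant hazards of order $1/K$, the two regressions have noise
levels of order $K^{-1/2}$ and $1$ for $t\le K/2$. A learner of accuracy
$\alpha\le K^{-1/2}$ may therefore make errors of constant sign and of
orders $\alpha K^{-1/2}$ and $\alpha$. The drift is then of order
$K^{1/2}\alpha^2$. The loss comes from pairing each short censoring
interval with a long outcome interval. We will pair intervals of equal
length.

\section{Dyadic representation of the drift term}\label{sec:drift}

For $j=0,\ldots,J$, split follow-up into $2^j$ equal intervals, said to
be of \emph{level} $j$. For such an interval $I=\{s,\ldots,t-1\}$ write
$|I|=2^{-j}$, $s=s(I)$ and $t=t(I)$. If $j<J$, let $I'$ and $I''$ be its
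first and second halves, and let $m=m(I)=s(I'')$. Each of the times
$2,\ldots,K$ is the midpoint $m$ of exactly one such interval. If $I$ is
a single period, put $I'=I$ and $m=s$. Let $A_I=\prod_{u\in I}A_u$ and
$G_I=\prod_{u\in I}g_u$. The estimator is defined as follows.

\begin{enumerate}[label=Step~\arabic*.,align=left,leftmargin=*]
\item \textit{Merge and recalibrate the weights.} Work from level $J$ to
level $0$. For a single period put $\bar v_I=1$. Otherwise let
$\bar v_I$ be $v_{I'}v_{I''}$ truncated to $[1,e^{\lambda|I|}]$. Regress
$A_I\bar v_I$ on $H_s$ among subjects uncensored before $s$. Truncate the
fit to $[e^{-\lambda|I|},e^{\lambda|I|}]$, set it to $1$ if the event
occurred before $s$, and call the result $\hat c_I$. Put
\[v_I=\bar v_I/\hat c_I,\qquad\hat w_I=A_Iv_I.\]

\item \textit{Regress outcomes over half-intervals.} Put
$\hat Q_{K+1}=Y$ and apply the following rule to the interval of level
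$0$. The rule turns $\hat Q_t$ into a pseudo-outcome $D_I$.
\begin{enumerate}[label=(\alph*)]
\item If $I$ is a single period, put $Z_I=\hat Q_t$. Otherwise apply the
rule to $I''$ and put $Z_I=D_{I''}$.
\item Regress $Z_I$ on $H_m$ among subjects uncensored at the end of
$I'$. Call the fit $\tilde q_I$, and its truncation to $[0,1]$
$\hat q_I$.
\item If $I$ is a single period, put
$D_I=\hat q_I+\hat w_I(Z_I-\hat q_I)$. Otherwise put
$\hat Q_m=\hat q_I$, apply the rule to $I'$, and put
\begin{equation}\label{eq:rec}
D_I=D_{I'}+\hat w_{I'}(Z_I-\hat q_I).
\end{equation}
\end{enumerate}

\item \textit{Average.} Let $\hat\psi$ be $D_I$ for the interval of level
$0$. Split the sample into a fixed number of folds of nearly equal size,
and evaluate on each fold the $\hat\psi$ trained on the others. Let
$\hat\theta$ and $\hat\sigma^2$ be the mean and variance of the $n$
values.
\end{enumerate}

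Each $D_I$ is computable for subjects uncensored before $s$, because
unobserved quantities are multiplied by zero. With exact regressions,
$v_I=1/G_I$ and $\hat q_I=Q_m$, and induction on \eqref{eq:rec} gives
$\hat\psi=\psi$.

For a family $f=(f_I)$, let $\|f\|_j^2$ be the sum of $\|f_I\|^2$ over
intervals of level $j$. This is the time-summed norm used by
\citet{diaz}, on the grid with $2^j$ periods. The regression errors at
level $j$ are
\[\epsilon_j=\|\tilde q-E(Z\mid H_m)\|_j,\qquad
\delta_j=\|\hat c-c\|_j,\qquad\text{where }c_I=E(A_I\bar v_I\mid H_s).\]
Finally, put $\rho_I=G_Iv_I$, $e_I=E(Z_I\mid H_m)-\hat q_I$, and
\[\ell(\delta)=\log\{2+\min(K,1/\delta)\}+\log^2\{2+\min(M,1/\delta)\}.\]

\begin{theorem}[Representation and size of the drift term]\label{th:drift}
The drift satisfies
\[\beta=\sum_IE\{(\rho_{I'}-1)e_I\}.\]
If $\epsilon_j\le\epsilon$ and $\delta_j\le\delta$ for all $j$, then
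$|\beta|\le C\epsilon\delta\,\ell(\delta)$.
\end{theorem}

The theorem holds for any fitted functions, including fits that share one
training sample. One logarithm counts the levels. The other is caused by
time-varying covariates. A regression on $H_s$ cannot correct the part of
the weight error that depends on covariates measured after $s$.
Recalibration makes the errors of adjacent intervals nearly orthogonal,
so this part grows only by order $\delta$ at each merge. Very short
intervals contribute little, because little censoring happens in them.

\begin{remark}[The usual one-step estimator]
Suppose all regressions are computed exactly from one fitted distribution
in $\mathcal M$. Then $\hat\psi$ is \eqref{eq:eif} evaluated at that
distribution. Theorem~\ref{th:drift} thus also bounds the drift of the
usual one-step estimator, in terms of its errors of prediction over
dyadic intervals and without total variation norms.
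\end{remark}

\begin{remark}[Baseline treatment]
For survival under an arm $A_0=1$ with propensity score $g_0(W_1)$
bounded away from zero, build $\hat\psi$ within the arm and regress it on
$W_1$ there to obtain $\hat q_0$. Then average
$\hat q_0+(A_0/\hat g_0)(\hat\psi-\hat q_0)$. The drift gains the single
product $E[(g_0/\hat g_0-1)\{E(\hat\psi\mid W_1,A_0=1)-\hat q_0\}]$.
\end{remark}

\section{Efficient inference on every grid}\label{sec:inference}

In this section $K$, $M$ and $P$ may depend on $n$ in any way, with
$\lambda$ fixed.

\begin{theorem}[Asymptotic distribution of $\hat\theta$]\label{th:clt}
Suppose that in each fold $\max_j\epsilon_j=O_P(\epsilon_n)$ and
$\max_j\delta_j=O_P(\delta_n)$, for sequences that tend to zero and
satisfy $\epsilon_n\delta_n\ell(\delta_n)=o(n^{-1/2})$. Then
\[\hat\theta-\theta=(\Pn-P)\psi+o_P(n^{-1/2}).\]
If $\theta$ stays away from $0$ and $1$, then
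$n^{1/2}(\hat\theta-\theta)/\hat\sigma\rightsquigarrow N(0,1)$.
\end{theorem}

Since $P$ may vary with $n$, Wald intervals are valid uniformly over any
set of distributions on which these conditions hold uniformly. Errors of
order $o(n^{-1/4}/\log n)$ suffice for every $K$.

Now let time be continuous on $[0,1]$. Let $T$ be the event time, and let
$\mathcal F_u$ be the history of covariates and event status up to time
$u$ in the absence of censoring. Assume that, given $\mathcal F_1$,
censoring has an adapted hazard that is at most $\lambda$ and vanishes
after the event. Discretize so that $H_t$ records the history up to time
$(t-1)/K$, and take $M=K$.

\begin{corollary}[Continuous time]\label{cor:cont}
For every covariate process, $|\theta-P(T>1)|\le CK^{-1/2}$. Hence, if
$K/n\to\infty$ and the conditions of Theorem~\ref{th:clt} hold, then
$n^{1/2}\{\hat\theta-P(T>1)\}/\hat\sigma\rightsquigarrow N(0,1)$.
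\end{corollary}

\subsection{Removing the Long Chain of Regressions}

As in other sequential regression methods, the fits of Step~2 depend on
one another in a chain whose length is of order $K$. Guarantees for a
learner are usually available only when the response is fixed in advance.
We can shorten the chain by replacing Step~2 with two passes, each going
from level $0$ to level $J$. With $\hat w_{I''}=1$ for single periods and
$\hat Q^{(1)}_{K+1}=\hat Q^{(2)}_{K+1}=Y$, regress on $H_m$ the responses
\[\hat w_{I''}\hat Q^{(1)}_t\quad\text{(first pass)},\qquad
Z^{(1)}_I+\hat w_{I''}\big(\hat Q^{(2)}_t-\hat Q^{(1)}_t\big)\quad
\text{(second pass)}.\]
Fits are truncated to $[0,1]$ and define $\hat Q_m$ as before. The
formulas of Step~2 give $Z^{(1)}_I$ from the first-pass fits and
$\hat\psi$ from the second-pass fits.

\begin{proposition}\label{prop:two}
If the regression errors of both passes are at most $\epsilon$ at every
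level, and $\delta_j\le\delta$ for all $j$, then
$|\beta|\le C(\epsilon+\delta)\delta\,\ell(\delta)$.
Theorem~\ref{th:clt} holds for this version under the condition
$(\epsilon_n+\delta_n)\delta_n\ell(\delta_n)=o(n^{-1/2})$.
\end{proposition}

Including Step~1, there are $3(J+1)$ rounds, and each response depends
only on earlier rounds. If each round has its own subsample, every fit is
an ordinary regression on order $n/(1+\log K)$ independent observations.

\section{Optimality}\label{sec:minimax}

Let $\mathcal R_q$ be the infimum of the risk over procedures that make
at most $q$ calls.

\begin{theorem}[Minimax rate]\label{th:minimax}
There is $\alpha_*>0$, depending only on $\lambda$, such that for all
$n^{-1/2}\le\alpha\le\alpha_*$, all $M\le K$ and every finite $q\ge4K$,
\[c\{n^{-1/2}+\alpha^2\ell(\alpha)\}\le\mathcal R_q\le
C\{n^{-1/2}+\alpha^2\ell(\alpha)\}.\]
The upper bound is attained by $\Pn\hat\psi$, with Steps 1 and 2 carried
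out by the learner.
\end{theorem}

Suppose that $K$ grows at least as a power of $n$. With a fixed number of
visits, $n^{1/2}$-consistency is possible exactly when
$\alpha=O(n^{-1/4}/\sqrt{\log n})$. If $M$ also grows at least as a power
of $n$, it is possible exactly when $\alpha=O(n^{-1/4}/\log n)$. In both
cases accuracy $o(n^{-1/4})$ is insufficient, whichever regressions are
run.

The least favorable confounders have long memory: the effect of a
measurement on both hazards decays as the reciprocal of its age.
Hilbert's inequality shows that ignoring these effects leaves every
regression accurate. Their contribution to the cumulative hazards is
nevertheless a harmonic sum. Each cumulative hazard is missed by order
$\alpha\log M$, and the bias is the product of the two.

\section{Discussion}\label{sec:discuss}

The choice of discretization posed by \citet{diaz} is a real trade-off
for estimators that learn one period at a time. Using all dyadic
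discretizations together removes it, apart from a logarithmic factor that
no procedure can avoid.

Our results take the accuracy of the regressions as a hypothesis. We have
not verified it for particular learners, and regression on a long history
will require structure in the data. The constants grow quickly with
$\lambda$ and have not been optimized. The condition $K/n\to\infty$ in
Corollary~\ref{cor:cont} covers arbitrarily rough covariate paths, but it
calls for many regressions. Finally, $\hat\theta$ is not a substitution
estimator, and we have not studied its behavior in finite samples.

\section*{Supplementary Material}

The following definitions apply to any functions $\hat q_I(H_m)$ with
values in $[0,1]$, with $Z_I$ and $D_I$ given by the formulas of Step~2:
\[U_I=D_I-\hat Q_t,\quad r_I=E(U_I\mid H_s),\quad
b_I=\hat q_I-E(\hat Q_t\mid H_m),\quad\Delta_I=\hat Q_t-\hat q_I.\]
For a single period put $U_{I''}=r_{I''}=0$ and $\rho_{I''}=1$. Norms at
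level $J+1$ are zero. Then
\begin{equation}\label{eq:basic}
e_I=r_{I''}-b_I,\qquad Z_I-\hat q_I=U_{I''}+\Delta_I.
\end{equation}
By Step~1, $v_I$ and $\rho_I=E(\hat w_I\mid H_{K+1})$ are functions of
$H_{t-1}$, and their logarithms are at most $2\lambda|I|$ in absolute
value. Both equal $1$ if the event occurred before $s$. Put
$x_j=\|\rho-1\|_j$ and $\bar x=\max_jx_j$. We repeatedly solve recursions
using $\prod_{j\ge0}(1+C2^{-j/2})<\infty$.

\subsection*{Theorem~\ref{th:drift}}
\begin{proof}
By \eqref{eq:rec},
\begin{equation}\label{eq:U}
U_I=U_{I'}+U_{I''}+(\hat w_{I'}-1)(Z_I-\hat q_I),
\end{equation}
and for a single period $U_I$ is the last term alone. Given $H_{K+1}$,
the variables $\hat w_{I'}$ and $Z_I$ are independent, because they
involve disjoint sets of the $A_u$. Also $\rho_{I'}$ is a function of
$H_m$. The last term therefore has conditional mean $(\rho_{I'}-1)e_I$
given $H_m$. Summing over dyadic subintervals $N$ of $I$,
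\begin{equation}\label{eq:r}
r_I=\sum_{N\subseteq I}E\{(\rho_{N'}-1)e_N\mid H_{s(I)}\}.
\end{equation}
At level $0$ we have $U_I=\hat\psi-Y$, which gives the representation. By
the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
|\beta|\le\sum_{j=0}^Jx_{\min(j+1,J)}\|e\|_j.
\end{equation}
So far the $\hat q_I$ were arbitrary. For the fits of Step~2, truncation
moves $\tilde q_I$ toward $E(\hat Q_t\mid H_m)\in[0,1]$. Hence
\begin{equation}\label{eq:b}
\|b\|_j\le\epsilon_j+\|r\|_{j+1}.
\end{equation}
Lemma~\ref{lem:resid} gives $\|e\|_j\le C\epsilon$, and
Lemma~\ref{lem:weights} gives $\sum_jx_j\le C\delta\ell(\delta)$.
\end{proof}

\subsection*{Theorem~\ref{th:clt} and Corollary~\ref{cor:cont}}
\begin{proof}
Theorem~\ref{th:drift} gives $\beta=o_P(n^{-1/2})$ in each fold. By
\eqref{eq:b} and Lemmas~\ref{lem:weights}--\ref{lem:stable},
$\|\hat\psi-\psi\|=o_P(1)$. The expansion follows from
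\eqref{eq:expand}. Summation by parts in \eqref{eq:eif} gives
$|\psi|\le3e^\lambda$, since the weights increase until they drop to
zero. Also $E(\psi\mid H_{K+1})=Y$, so $\var(\psi)\ge\theta(1-\theta)$.
Thus Lindeberg's condition holds and
$\hat\sigma^2-\var(\psi)=o_P(1)$.

For the corollary, take expectations under the continuous-time law. Let
$\tilde g_t$ be the exponential of minus the integrated censoring hazard
over period $t$. Then
$g_t=E(\tilde g_t\mid\mathcal F_{(t-1)/K})\ge e^{-\lambda/K}$, and Bayes'
rule gives $Q_t=E(Q_{t+1}\tilde g_t/g_t\mid\mathcal F_{(t-1)/K})$. Hence
$\theta=E(\one\{T>1\}\Pi)$ with $\Pi=\prod_t\tilde g_t/g_t$. Each factor
has conditional mean $1$ and lies within $C/K$ of $1$. Therefore
$E(\Pi-1)^2\le(1+C/K^2)^K-1\le C/K$.
\end{proof}

\subsection*{Proposition~\ref{prop:two}}
\begin{proof}
Put $\omega=\epsilon+\bar x$. The first-pass response has conditional
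mean $E(\rho_{I''}\hat Q^{(1)}_t\mid H_m)$, so $\|b^{(1)}\|_j\le\omega$.
Lemma~\ref{lem:resid} gives $\|r^{(1)}\|_j\le C2^{-j/2}\omega$. The
second-pass response has conditional mean
\[E(\hat Q^{(2)}_t\mid H_m)+r^{(1)}_{I''}
+E\{(\rho_{I''}-1)(\hat Q^{(2)}_t-\hat Q^{(1)}_t)\mid H_m\}.\]
Use $|\rho_{I''}-1|\le C2^{-j}$ and apply Lemma~\ref{lem:stable}(i) to
both passes. This yields
\[\|b^{(2)}\|_j\le\epsilon+C2^{-j/2}(\omega+S_{j-1}),\qquad
S_j=\sum_{k\le j}2^{-k/2}\|b^{(2)}\|_k.\]
Thus $S_j\le(1+C2^{-j})S_{j-1}+C2^{-j/2}\omega$, so $S_j\le C\omega$. By
Lemma~\ref{lem:resid}, both $\|b^{(2)}\|_j$ and $\|e^{(2)}\|_j$ are at
most $\epsilon+C2^{-j/2}\omega$. Then \eqref{eq:cs} and
Lemma~\ref{lem:weights} give
\[|\beta|\le C\epsilon\sum_jx_j+C\omega\bar x
\le C(\epsilon+\delta)\delta\ell(\delta).\]
The proof of Theorem~\ref{th:clt} now applies, since $\omega=o_P(1)$.
\end{proof}

\subsection*{Theorem~\ref{th:minimax} and Proposition~\ref{prop:one}}
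\begin{proof}[Proof of the upper bound]
Each of the $4K-2$ regressions becomes a call when its response is
multiplied by the indicator of the subjects used. In Step~1,
$\|A_I\bar v_I-1\|^2\le C|I|$, and the adjustments to the fit only reduce
its error. Hence $\delta_j\le C(\alpha+2^{j/2}\eta)\le C\alpha$.

Let $\bar\epsilon=\max_j2^{-j/4}\epsilon_j$, which is finite. By
\eqref{eq:b} and Lemma~\ref{lem:resid},
$\max_j2^{-j/4}\|b\|_j\le C\bar\epsilon$. The noise level of $Z_I$ is at
most $\|Z_I-\hat q_I\|$. So Lemma~\ref{lem:stable}(ii) gives
\[\epsilon_j\le C\alpha\|Z-\hat q\|_j+C2^{j/2}(J+1)\eta
\le C\alpha(1+2^{j/4}\bar\epsilon).\]
Thus $\bar\epsilon\le C\alpha(1+\bar\epsilon)$, and
$\bar\epsilon\le C\alpha$ if $\alpha_*$ is small. By
Lemma~\ref{lem:resid}, $\|e\|_j\le C(\alpha+2^{j/4}\alpha^2)$. Now
\eqref{eq:cs} and Lemma~\ref{lem:weights} give
\[|\beta|\le C\alpha\sum_jx_j+C\alpha^2\sum_j2^{-j/4}
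\le C\alpha^2\ell(\alpha).\]
Finally, $\hat\psi$ does not depend on the sample, and
$\|\hat\psi\|\le C$ by Lemma~\ref{lem:stable}(iii). Hence
$E|\Pn\hat\psi-\theta|\le|\beta|+Cn^{-1/2}$.
\end{proof}

The lower bounds use the following \emph{sign model}. Put
$\kappa=\min(\lambda,1)/(4K)$ and $\kappa'=\kappa/(1-\kappa)$. List the
indicators as $X=(X_1,\ldots,X_{2K})=(R_1,L_1,\ldots,R_K,L_K)$. Let $\xi$
be a vector of independent fair signs, each assigned to a visit. Given
$\xi$, and given that all earlier indicators are zero, let $X_i=1$ with
probability $\kappa(1+a_i)$. Here $a_i$ is a linear combination of signs
assigned to visits that precede $X_i$, and $|a_i|\le\gamma\le1/4$. These
probabilities are at most $2\kappa\le1-e^{-\lambda/K}$. Write $a^R_t$ and
$a^L_t$ for the two values of $a_i$ in period $t$, and put
\begin{gather*}
\theta^\circ=E\prod_t\{1-\kappa(1+a^L_t)\},\qquad
\bar\theta=\prod_t(1-\bar h_t),\qquad
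\Gamma=\frac1{K^2}\sum_{u\le t}E(a^R_ua^L_t),
\end{gather*}
where $\bar h_t$ is the event hazard under the marginal law of $X$. Thus
$\theta^\circ$ adjusts for the signs and $\bar\theta$ ignores them.

For an initial segment of $O$, let $F$ be the event that all its
indicators are zero. Let $\xi'$ be the signs assigned to its visits, and
let $\mathcal I$ index the indicators after it. Lemma~\ref{lem:hide}
shows that the risk is at least $|\bar\theta-\theta^\circ|/2$ provided
that, for every segment and every function $f$,
\begin{equation}\label{eq:hide}
\var\big[E\{f(X)\mid\xi',F\}\mid F\big]\le\tfrac12\alpha^2\var\{f(X)\mid F\}.
\end{equation}

\begin{proof}[Proof of the lower bound]
We use Hilbert's inequalities: the matrices $\{1/(l+u+1)\}_{l,u\ge0}$ and
$\{\one(l\ne u)/(l-u)\}$ have operator norm at most $\pi$ on $\ell_2$
\citep{hardy}. Split follow-up into $k$ equal blocks and take $k$ signs.
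Let $\alpha_0=c_0\alpha$, with $c_0$ a small constant.

\emph{The squared logarithm.} Let $k$ be the largest power of two not
exceeding $\min(M,\alpha^{-1/5})$. Assign $\xi_u$ to the visit that opens
block $u$. Throughout block $l$ put
\[a^R=a^L=\alpha_0k^{1/2}\sum_{u\le l}\frac{\xi_u}{l-u+1}.\]
Consider a segment with $\xi'=(\xi_1,\ldots,\xi_{l_0})$. All later
indicators lie in blocks $l\ge l_0$. Given numbers $f_i$,
$i\in\mathcal I$, let $\bar f_l$ be their sum over block $l$, so that
$\sum\bar f_l^2\le(2K/k)\sum f_i^2$. Since
$l-u+1=(l-l_0)+(l_0-u)+1$, the first Hilbert inequality gives
\[E\Big\{\sum_{i\in\mathcal I}f_iE(a_i\mid\xi')\Big\}^2
=\alpha_0^2k\sum_{u\le l_0}\Big(\sum_{l\ge l_0}\frac{\bar f_l}{l-u+1}\Big)^2
\le2\pi^2\alpha_0^2K\sum f_i^2.\]
This is condition \eqref{eq:op} of Lemma~\ref{lem:taylor}. Moreover,
\[\Gamma\ge\frac12E\Big(\frac1K\sum_ta^L_t\Big)^2
=\frac{\alpha_0^2}{2k}\sum_{l=1}^k\Big(1+\frac12+\cdots+\frac1l\Big)^2
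\ge c\alpha_0^2\log^2(2k).\]

\emph{The single logarithm.} Let $k$ be the largest power of two not
exceeding $\min(K,\alpha^{-1/5})$, and suppose $k\ge2$. Assign all signs
to the first visit. Throughout block $l$ put
\[a^R=\alpha_0k^{1/2}\xi_l,\qquad
a^L=\alpha_0k^{1/2}\sum_{u\ne l}\frac{\xi_u}{l-u}.\]
Let $\bar f^R$ and $\bar f^L$ be the vectors of block sums for the two
kinds of indicator. By the second Hilbert inequality, the left side of
\eqref{eq:op} is at most
$\alpha_0^2k(|\bar f^R|_2+\pi|\bar f^L|_2)^2\le2\pi^2\alpha_0^2K\sum f_i^2$.
Moreover,
\[\Gamma=\frac{\alpha_0^2}{k}\sum_{l=1}^{k-1}\frac{k-l}{l}
\ge c\alpha_0^2\log k.\]

In both constructions we may take
$\gamma=\alpha_0k^{3/2}\le c_0\alpha^{7/10}$, so that
$\gamma^4\le\gamma^3\le c_0^3\alpha^2$. For small $c_0$,
Lemma~\ref{lem:taylor} gives \eqref{eq:hide} and
$|\bar\theta-\theta^\circ|\ge c\Gamma$. The larger of the two resulting
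bounds is at least $c\alpha^2\ell(\alpha)$. If $k=1$ in the second
construction, then $\ell(\alpha)\le C$ and the first suffices.

\emph{The parametric term.} Take constant covariates and no signs.
Compare $a\equiv0$ with $a^R\equiv0$, $a^L\equiv c_0n^{-1/2}$. By
\eqref{eq:lr}, the likelihood ratio given any segment is
$1+O(c_0n^{-1/2})$. By the Cauchy--Schwarz inequality, and since
$\alpha\ge n^{-1/2}$, exact regressions under the first law are valid
answers under both. The laws of the samples are within total variation
distance $1/2$ for small $c_0$, while the values of $\theta$ differ by at
least $cn^{-1/2}$. Le Cam's two-point argument gives risk at least
$cn^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Take one sign, assigned to the first visit, and $a_i=\gamma\xi_1$ with
$\gamma=c_0\min(1,\alpha K^{1/2})$. We need \eqref{eq:hide} only for
functions of the next two indicators. By \eqref{eq:lr}, their likelihood
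ratio is $(1+a_iS_i)(1+a_{i+1}S_{i+1})$, whose $L_2$ distance from $1$ is
at most $C\gamma K^{-1/2}$. As in the proof of Lemma~\ref{lem:taylor},
the ratio of the variances in \eqref{eq:hide} is then at most
$C\gamma^2/K\le\alpha^2/2$. Since $\Gamma\ge\gamma^2/2$,
Lemmas~\ref{lem:taylor}(ii) and~\ref{lem:hide} give risk at least
$c\gamma^2$ for small $c_0$.
\end{proof}

\subsection*{Other results}

\begin{lemma}[Errors of the weights]\label{lem:weights}
We have $x_j\le C2^{-j/2}$. If $\delta_j\le\delta$ for all $j$, then
$\sum_jx_j\le C\delta\ell(\delta)$ and
$\bar x^2\le C\delta^2\ell(\delta)$.
\end{lemma}
\begin{proof}
The first claim follows from $|\rho_I-1|\le C|I|$. It implies the others
if $\delta\ge1$, so let $\delta<1$. Write $\rho_I-1=d_I+\zeta_I$, where
\[d_I=E(\rho_I\mid H_s)-1=(c_I-\hat c_I)/\hat c_I.\]
Then $\|d\|_j\le C\delta$ and $\|\zeta\|_j\le x_j$. Also $\zeta_I=0$ for
single periods.

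Let $j<J$ and $\bar\rho_I=G_I\bar v_I$. The truncation interval for
$\bar v_I$ contains $1/G_I$, so
$|\bar\rho_I-1|\le|\rho_{I'}\rho_{I''}-1|$. Since
$\zeta_I=\{\bar\rho_I-E(\bar\rho_I\mid H_s)\}/\hat c_I$, we get
$\|\zeta_I\|\le e^{\lambda|I|}\|\rho_{I'}\rho_{I''}-1\|$. Now
\[\rho_{I'}\rho_{I''}-1=(\zeta_{I'}+\rho_{I'}\zeta_{I''})
+d_{I'}+\rho_{I'}d_{I''}.\]
The two terms in parentheses are orthogonal, because
$E(\zeta_{I''}\mid H_m)=0$. Also $\rho_{I'}\le e^{\lambda|I|}$. Hence
$\|\zeta\|_j\le\exp(2\lambda2^{-j})\|\zeta\|_{j+1}+C\delta$, and
\begin{equation}\label{eq:x}
x_j\le C\{x_k+(k-j)\delta\}\qquad(j\le k\le J).
\end{equation}

Next we show that $x_j\le C\delta$ for $j\ge J_0$. This is immediate for
$j=J$, which settles the case $M=K$. Otherwise let $L_I$ indicate an
event in $I$, and put $y_j=\|(\rho-1)L\|_j$. For $j\ge J_0$, no visit in
$I$ follows $s$. So on $\{L_I=0\}$, $\rho_I$ equals a function $\rho_I^*$
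of $H_s$, and
\[d_I=(\rho_I^*-1)P(L_I=0\mid H_s)+E\{(\rho_I-1)L_I\mid H_s\}.\]
The probability is at least $e^{-\lambda}$. Therefore
$x_j\le C(\delta+y_j)$.

For $j<J$, use $\rho_I-1=(\bar\rho_I-\hat c_I)/\hat c_I$ and the fact
that $\rho_{I''}=1$ when $L_{I'}=1$. They give
\[|\rho_I-1|L_I\le e^{2\lambda|I|}\big\{|\rho_{I'}-1|L_{I'}
+|\rho_{I''}-1|L_{I''}+|\rho_{I'}-1|L_{I''}+|\hat c_I-1|L_I\big\}.\]
The first two terms have disjoint supports. For the last two, both
$E(L_{I''}\mid H_m)$ and $E(L_I\mid H_s)$ are at most $\lambda|I|$, and
$\|\hat c_I-1\|\le\|\hat c_I-c_I\|+\|\bar\rho_I-1\|$. Thus, for
$J_0\le j<J$,
\[y_j\le\exp(2\lambda2^{-j})y_{j+1}+C2^{-j/2}(\delta+x_{j+1})
\le(1+C2^{-j/2})y_{j+1}+C2^{-j/2}\delta.\]
Since $y_J\le C\delta$, it follows that $y_j\le C\delta$ and
$x_j\le C\delta$ for $j\ge J_0$.

Let $k_1=\lceil2\log_2(1/\delta)\rceil$ and $k_0=\min(J_0,k_1)$. We have
shown that $x_j\le C\min(\delta,2^{-j/2})$ for $j\ge k_0$. By
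\eqref{eq:x}, $\bar x\le C(1+k_0)\delta$. Hence
$\sum_jx_j\le C\delta\{(1+k_0)^2+\min(J,k_1)\}$, and both claims follow.
\end{proof}

\begin{lemma}[Errors of the outcome fits]\label{lem:resid}
Suppose $\|b\|_j\le\tau_j+\|r\|_{j+1}$ for all $j$, and put
$\bar\tau=\max_j2^{-j/4}\tau_j$. Then $\|r\|_j\le C2^{-j/2}\bar\tau$, and
both $\|b\|_j$ and $\|e\|_j$ are at most $\tau_j+C2^{-j/2}\bar\tau$.
\end{lemma}
\begin{proof}
An interval of level $j$ contains $2^{k-j}$ intervals $N$ of level $k$,
and $|\rho_{N'}-1|\le C2^{-k}$ for each. Applying the Cauchy--Schwarz and
Minkowski inequalities to \eqref{eq:r} gives
\[\|r\|_j\le C2^{-j/2}S_j,\qquad S_j=\sum_{k\ge j}2^{-k/2}\|e\|_k.\]
By \eqref{eq:basic}, $\|e\|_j\le\tau_j+2\|r\|_{j+1}$. So
$S_j\le(1+C2^{-j})S_{j+1}+2^{-j/2}\tau_j$, and $S_j\le C\bar\tau$.
\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
Put $\bar b=\max_j2^{-j/4}\|b\|_j$. Then:
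\begin{enumerate}[label=(\roman*)]
\item the family $\hat Q_{t(I)}-Q_{t(I)}$ has level-$j$ norm at most
$\sum_{k<j}2^{(j-k)/2}\|b\|_k$;
\item $|Z_I|\le C(J+1)$ and $\|Z-\hat q\|_j\le C(1+2^{j/4}\bar b)$;
\item $\|\hat\psi-\psi\|\le C(\bar b+\bar x^{1/6})$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\hat q_I-Q_m=b_I+E(\hat Q_t-Q_t\mid H_m)$ and
$\hat Q_{K+1}=Q_{K+1}$. Induction from level $0$ gives
\[\hat Q_{t(I)}-Q_{t(I)}=\sum_{N\ne I:\ I\subseteq N'}E(b_N\mid H_{t(I)}).\]
The sum has at most one term from each level $k<j$. Each such $N$ occurs
for at most $2^{j-k}$ intervals $I$ of level $j$. This proves (i).

Put $\Delta^0_I=Q_t-Q_m$. With the same range of summation,
\[\Delta_I-\Delta_I^0=-b_I+\sum_N\{E(b_N\mid H_{t(I)})-E(b_N\mid H_{m(I)})\}.\]
Fix $N$ and let $I$ run over level $j$. The terms in braces are
increments of one martingale over non-overlapping windows, so their
squared norms sum to at most $\|b_N\|^2$. For the same reason
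$\|\Delta^0\|_j\le1$. Hence
\begin{equation}\label{eq:delta}
\|\Delta-\Delta^0\|_j\le\sum_{k\le j}\|b\|_k\le C2^{j/4}\bar b.
\end{equation}

By \eqref{eq:basic} and \eqref{eq:U},
$U_I=U_{I'}+\hat w_{I'}U_{I''}+(\hat w_{I'}-1)\Delta_I$, again with only
the last term for a single period. So
$U_I=\sum_{N\subseteq I}\pi_{I,N}\Delta_N$, where $\pi_{I,N}$ is
$\hat w_{N'}-1$ times a product of weights over disjoint dyadic intervals
covering periods $s(I),\ldots,s(N)-1$. That product is at most
$e^{2\lambda}$, and it vanishes if any $A_u$ in those periods is zero.
Also $|\hat w_{N'}-1|\le C|N|+1-A_{N'}$. Therefore, for $N$ of level $k$,
\[\sum_N|\pi_{I,N}|\le C,\qquad E(|\pi_{I,N}|\mid H_{K+1})\le C2^{-k}.\]
The first bound gives $|U_I|\le C(J+1)$. By the Cauchy--Schwarz
inequality, the two together give, for any functions $f_N$ of the
history,
\begin{equation}\label{eq:pi}
\Big\|\sum_N\pi_{I,N}f_N\Big\|^2\le C2^{-k}\sum_N\|f_N\|^2.
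\end{equation}
Hence $\|U\|_j\le C\sum_{k\ge j}2^{-k/2}\|\Delta\|_k\le C(1+\bar b)$.
With \eqref{eq:basic} and \eqref{eq:delta}, this proves (ii).

For (iii), take $I$ of level $0$ and let $\pi^0_N$ be the coefficients
formed from the true weights $A_N/G_N$. Then
\[\hat\psi-\psi=\sum_N\pi_N(\Delta_N-\Delta^0_N)
+\sum_N(\pi_N-\pi^0_N)\Delta^0_N.\]
By \eqref{eq:delta} and \eqref{eq:pi}, the first sum has norm at most
$C\bar b$. The level-$k$ part of the second has norm at most $C2^{-k/2}$,
because \eqref{eq:pi} also holds for $\pi^0$. It also has norm at most
$C2^k(k+1)\bar x\le C4^k\bar x$, because $\pi_N$ has at most $k+1$
factors and $|\hat w_N-A_N/G_N|\le e^\lambda|\rho_N-1|$. Finally,
$\min(2^{-k/2},4^k\bar x)\le2^{-k/12}\bar x^{1/6}$, which is summable.
\end{proof}

\begin{lemma}[Expansions in the sign model]\label{lem:taylor}
(i) Suppose that, for a given segment and all numbers $f_i$,
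\begin{equation}\label{eq:op}
E\Big\{\sum_{i\in\mathcal I}f_iE(a_i\mid\xi')\Big\}^2
\le2\pi^2\alpha_0^2K\sum_{i\in\mathcal I}f_i^2.
\end{equation}
Then the left side of \eqref{eq:hide} is at most
$C(\alpha_0^2+\gamma^4)\var\{f(X)\mid F\}$.

(ii) In every sign model, $|\bar\theta-\theta^\circ|\ge c\Gamma-C\gamma^3$.
\end{lemma}
\begin{proof}
Let $p^0$ be the law of $X$ when $a\equiv0$, and put
$S_i=\one\{X_1=\cdots=X_{i-1}=0\}(X_i-\kappa)/(1-\kappa)$. Then
\begin{equation}\label{eq:lr}
\frac{p(X\mid\xi,F)}{p^0(X\mid F)}=\prod_{i\in\mathcal I}(1+a_iS_i),
\qquad\sum_i|S_i|\le1+2K\kappa'\le2.
\end{equation}
The ratio lies in $[1/2,2]$ and equals $1+\sum a_iS_i+O(\gamma^2)$. Under
$p^0(\cdot\mid F)$, the $S_i$, $i\in\mathcal I$, are orthogonal with
second moments at most $\kappa'\le1/K$. Normalize $f$ to have mean $0$
and variance $1$ under this law, and let $f_i$ be its inner product with
$S_i$. Bessel's inequality gives $\sum f_i^2\le1/K$. Given $(\xi',F)$,
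the remaining signs are still independent and fair. Hence
\[E\{f(X)\mid\xi',F\}=\sum_{i\in\mathcal I}f_iE(a_i\mid\xi')+O(\gamma^2).\]
The law of $\xi'$ given $F$ has a bounded density with respect to the
uniform law. The lower bound on the likelihood ratio gives
$\var\{f(X)\mid F\}\ge1/2$. Part (i) follows.

For (ii), we have $1-\bar h_t=(1-\kappa)\{1-\kappa'E(a^L_tV_t)/E(V_t)\}$,
where
\[V_t=\prod_{u<t}(1-\kappa'a^L_u)\prod_{u\le t}(1-\kappa'a^R_u).\]
Likewise $\theta^\circ$ is the product over $t$ of the same expressions
with the second factor of $V_t$ omitted. The $a_i$ have mean zero, so
\[\frac{E(a^L_tV_t)}{E(V_t)}=-\kappa'\sum_{u<t}E(a^L_ua^L_t)
-\kappa'\sum_{u\le t}E(a^R_ua^L_t)+O(\gamma^3).\]
Taking logarithms and subtracting,
$\log\bar\theta-\log\theta^\circ=(K\kappa')^2\Gamma+O(\gamma^3)$. Both
parameters are at least $1/2$, and (ii) follows.
\end{proof}

\begin{lemma}[Hiding the signs]\label{lem:hide}
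Let $\alpha\le1$. If \eqref{eq:hide} holds for every segment and every
$f$, then every procedure has risk at least
$|\bar\theta-\theta^\circ|/2$. For procedures that make only one-period
calls, it suffices that \eqref{eq:hide} hold for functions of the two
indicators following the segment.
\end{lemma}
\begin{proof}
Let $W$ consist of $M$ independent uniform variables on $[0,1]$, one per
visit, recorded only while follow-up lasts. Under $\bar P$, let $X$ have
its marginal law in the sign model, independently of $W$. Then
$\theta(\bar P)=\bar\theta$.

Cut $[0,1]$ into $\nu$ equal cells. A table $\sigma$ lists, for each
visit and cell, values of the signs assigned to that visit. It maps $w$
to a sign vector $\sigma(w)$. Under $P_\sigma$, let $X$ given $W$ follow
the sign model with $\xi=\sigma(W)$. Both $\bar P$ and $P_\sigma$ belong
to $\mathcal M$. Draw $\sigma$ uniformly, and then draw the sample from
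$P_\sigma$. All limits below are as $\nu\to\infty$, with everything else
fixed.

With probability tending to one, no two subjects share a cell at any
visit. Their sign vectors are then independent. So the marginal law of
the sample tends to $\bar P^n$ in total variation.

Condition on the sample, on all its covariates, and on the table entries
they visit. The other entries remain independent and uniform. Let
$\phi(w,\xi)$ be uniformly bounded and possibly dependent on the sample.
The vectors $\sigma(w)$ and $\sigma(\tilde w)$ are conditionally
independent and uniform, except for a set of pairs $(w,\tilde w)$ of
measure at most $(2n+1)M/\nu$. Computing the second moment gives
\begin{equation}\label{eq:lln}
\int\phi\{w,\sigma(w)\}\,dw-\int E_\xi\phi(w,\xi)\,dw\to0
\quad\text{in mean square.}
\end{equation}
In particular $\theta(P_\sigma)\to\theta^\circ$.

Run the procedure, answering each call with its exact target $\bar\mu$
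under $\bar P$. The calls are then functions of the sample. Consider one,
written $z(w,x)$ and scaled so that $\sup|z|=1$, and let $\mu_\sigma$ be
its target under $P_\sigma$. Outside $F$ the segment determines $O$, and
both targets equal $z$. Write $w=(w',w'')$ for the covariates inside and
after the segment, and put $f_{w'}(x)=\int z(w',w'',x)\,dw''$. On $F$,
\[\bar\mu(w')=E\{f_{w'}(X)\mid F\},\qquad
\mu_\sigma(w')=\int\sum_xz(w,x)\,p\{x\mid\sigma(w),F\}\,dw''.\]
Apply the argument for \eqref{eq:lln} to the last integral, conditioning
also on the table entries for visits in the segment. It shows that
$\mu_\sigma(w')-E\{f_{w'}(X)\mid\xi'=\sigma(w'),F\}\to0$ in mean square,
uniformly in $w'$. With norms taken under $P_\sigma$, \eqref{eq:lln} and
Jensen's inequality now give
\begin{align*}
\|\mu_\sigma-\bar\mu\|^2&=\bar P(F)\int
\var\big[E\{f_{w'}(X)\mid\xi',F\}\mid F\big]\,dw'+o_P(1),\\
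\|z-\bar\mu\|^2&\ge\bar P(F)\int\var\{f_{w'}(X)\mid F\}\,dw'+o_P(1).
\end{align*}
For a one-period call, $f_{w'}$ depends on $F$ only on the next two
indicators. Combine \eqref{eq:hide} with
$\|z-\bar\mu\|^2=\|z-\mu_\sigma\|^2+\|\mu_\sigma-\bar\mu\|^2$ and
$\alpha\le1$ to obtain
\[\|\mu_\sigma-\bar\mu\|^2\le\alpha^2\|z-\mu_\sigma\|^2+o_P(1).\]
Since $\eta>0$ and the number of calls is bounded, all answers are valid
for $P_\sigma$ with probability tending to one.

For $\bar P$, use the exact learner. For $P_\sigma$, use the learner that
returns $\bar\mu$ when this answer is valid and $\mu_\sigma$ otherwise.
The laws of $\hat\theta$ in the two experiments then differ by $o(1)$ in
total variation. We may assume $\hat\theta\in[0,1]$, so
\[E_{\bar P}|\hat\theta-\bar\theta|
+E_\sigma E_{P_\sigma}|\hat\theta-\theta(P_\sigma)|
\ge|\bar\theta-\theta^\circ|-o(1).\]
Each term on the left is at most the risk.
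\end{proof}

\end{document}
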